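# The Minimax Rate of Roll-out Experiments with Period Effects and an Unknown Sparse Network

Claude

*Autonomous unpublished manuscript*

## Abstract

A roll-out raises the treated fraction over time, so spillovers and time trends move outcomes together. Boyarsky, Namkoong and Pouget-Abadie (2023) allow for trends through period effects and use the roll-out to choose among interference networks. We determine how accurate any such procedure can be. We assume arbitrary unit and period effects, i.i.d. Gaussian noise of known variance, and bounded treatment effects. Each of $N$ units responds to at most $d$ unknown others, and out-degrees are bounded in mean square. For fixed $d$ and a fixed number $T\ge 10d+4$ of periods, the minimax mean squared error for the total treatment effect is of order $N^{-1/(2d+1)}$. It is of order $N^{-1/(d+1)}$ if the effects are known to be monotone. The lower bounds hold for every $T$ and every design, adaptive or not, and already for linear interference. An even roll-out attains them under arbitrary nonlinear interference. If the truth is one of $M$ candidate models listed after the design is chosen, the worst-case rate is $\min\{(\log M)/N,\ N^{-1/(2d+1)}\}$. Leave-One-Period-Out selection, with the held-out intercept refitted, misses this cap. On an explicit list of $2^{\Theta(N)}$ one-neighbor networks it is inconsistent, although the rate $N^{-1/3}$ is attainable.

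## 1 Introduction

Suppose that a platform releases a feature in stages and that its untreated users improve as the release proceeds. They may be benefiting from treated neighbors, or the whole market may be improving. The total treatment effect includes the first kind of change and excludes the second.

Boyarsky, Namkoong and Pouget-Abadie (2023), henceforth BNP, study such data through an additive model with unit effects, period effects and network features. They choose the features by a cross-validation rule called Leave-One-Period-Out (LOPO). Their variance bounds take the chosen model to be correct, and in an example with a known network and no period effects they reach the order $1/(NT)$. They leave open the theory of the selection step and suggest adaptive schedules as a further direction.

We ask how much accuracy survives when both the network and the period effects are unknown. Either one alone is harmless in a sparse network: the mean squared error stays of order $1/N$. Together they change the exponent.

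Our main contribution is the exact exponent. If each unit responds to at most $d$ others, the minimax mean squared error is of order

$$\frac{\sigma^2}{T\,N^{1/(2d+1)}},$$

where $\sigma^2$ is the noise variance. This holds under the assumptions of Section 2, for $T\ge10d+4$, and over a range of signal-to-noise ratios that includes every fixed one. The population size $N$ is thus replaced by $N^{1/(2d+1)}$. No schedule avoids this loss, even one that reacts to outcomes or withdraws treatment. Knowing that the effects are monotone improves $2d+1$ to $d+1$ and no further.

We then turn to model selection. Choosing among $M$ models costs the familiar factor $\log M$, but the cost stops growing once $\log M$ reaches $N^{2d/(2d+1)}$. Beyond that point a worst-case list is no better than no list. The error of LOPO keeps growing past this point, up to inconsistency.

Section 2 describes the model. Section 3 gives the lower bound and an estimator that attains it. Section 4 treats model selection, and Section 5 discusses limitations. Proofs are in the appendix.

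### Related work

Yu et al. (2022) and Cortez, Eichhorn and Yu (2022) estimate the total effect without the network. The latter interpolate a polynomial through the mean outcomes of a roll-out, and the last step of our estimator is a robust version of their idea. Both rely on baseline outcomes that do not drift by an unknown amount. Han et al. (2023) use increasing allocations to test for interference in the presence of time effects.

It is known that a common shift can be confused with spillovers. Watson et al. (2026) observe that period effects absorb global exposure in stepped-wedge trials. Wei (2026) obtains identified sets for panels under unknown interference. In our model sparsity and randomization restore consistent estimation, and the question is its rate. Kandiros, Harshaw and Sävje (2026) develop minimax theory for an observed network. Gao et al. (2026) show that exposure mappings admit no uniformly informative specification test. We know of no earlier minimax rate for an unknown bounded-degree network with unrestricted period effects.

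Our lower bound uses priors with matching moments, following Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Our exponent equals the one for Gaussian mixtures with $d+1$ components (Heinrich and Kahn, 2018; Wu and Yang, 2020), although the number of components is not bounded here. Estimating the trend resembles estimating a mean under mean-shift contamination (Carpentier et al., 2021; Diakonikolas et al., 2025). There a fraction of the samples is shifted, whereas here every sample may be shifted in a few coordinates. The $\log M$ cost of selection is classical (Tsybakov, 2003), and so is the tendency of cross-validation to overfit long lists (Ng, 1997). The new ingredients are the order to which moments can be matched under all designs at once (Lemma 1) and the separation inequality that shows this order is optimal (Lemma 2).

## 2 Setting

There are $N$ units and $T$ periods. Under the assignment $z\in\{0,1\}^N$, unit $i$ has the period-$t$ outcome

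$$Y_i^t(z)=\alpha_i+\gamma_t+h_i(z)+\epsilon_{i,t},\qquad h_i(\mathbf 0)=0. \tag{1}$$

The vectors $\alpha$ and $\gamma$ are fixed, unknown and unrestricted. The $\epsilon_{i,t}$ are independent $\mathcal N(0,\sigma^2)$ variables with $\sigma>0$ known. The target is the total treatment effect

$$\mathrm{TTE}=\frac1N\sum_{i=1}^N h_i(\mathbf 1).$$

The additive model of BNP, without its group-by-period term, is the case $h_i(z)=\tau z_i+\eta^\top f_i(z)$. Our noise is a special case of their assumption of independent errors, so our lower bounds also apply under that assumption.

**Definition 1 (Sparse interference).** Fix $d\ge1$ and $B>0$. The class $\mathcal H$ consists of all $h=(h_i)$ for which there are sets $\mathcal G(i)\subseteq[N]\setminus\{i\}$ with the following properties.

1. $|\mathcal G(i)|\le d$, and $h_i(z)$ depends only on $z_i$ and $(z_j)_{j\in\mathcal G(i)}$.
2. $|h_i(z)|\le B$ for all $i$ and $z$.
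3. The counts $o_j=1+|\{i:j\in\mathcal G(i)\}|$ satisfy $\sum_j o_j^2\le 2(d+1)^2N$.

The class $\mathcal H^+$ consists of those $h\in\mathcal H$ for which every $h_i$ is nondecreasing in each coordinate.

Every undirected network of maximum degree $d$ satisfies the third condition. The analyst knows $d$ and $B$ but not $\mathcal G$.

**Definition 2 (Designs).** A *design* chooses each $Z^t\in\{0,1\}^N$ as a function of an independent random seed and the outcomes observed before period $t$. It is *nonadaptive* if it uses only the seed. A *completely randomized roll-out* orders the units uniformly at random and treats the first $n_t$ of them in period $t$, for fixed $n_1\le\dots\le n_T$.

An estimator is a function of the seed and the observed outcomes $Y_i^t(Z^t)$. For a given design and estimator, and a class $\mathcal C$, write

$$R(\mathcal C)=\sup_{h\in\mathcal C,\ \alpha,\ \gamma}\ \mathbb E\big(\widehat{\mathrm{TTE}}-\mathrm{TTE}\big)^2 .$$

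Throughout, the pair $(\mathcal C,m)$ stands for either

$$(\mathcal H,\ 2d+1)\qquad\text{or}\qquad(\mathcal H^+,\ d+1).$$

Except in Theorem 4 and its proof, the positive constants $c,C,N_0,M_0$ depend only on $d$. The values of $c$ and $C$ may change from line to line.

**Example 1 (One neighbor).** Give each unit $i$ a uniformly random neighbor $J_i$, and let $\bar Z^t$ be the treated fraction in a completely randomized roll-out. In one world, $h_i(z)=\delta z_{J_i}$ and $\gamma_t=-\delta\bar Z^t$. In the other, both signs are reversed. The total effects are $\delta$ and $-\delta$. The signals $\pm\delta(Z^t_{J_i}-\bar Z^t)$ have the same means and covariances, so the worlds first differ in their third moments. This suggests that they cannot be distinguished unless $N(\delta^2T/\sigma^2)^3$ is large.

## 3 Estimation Without the Network

### 3.1 A Lower Bound for Every Design

With $d$ neighbors, a suitable distribution of edge weights hides the sign of the effect from the first $2d$ moments. The same distribution works for every pattern of assignments.

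**Lemma 1.** There are finitely supported distributions $\pi_0,\pi_1$ on $\mathbb R^d$, supported on $[0,\infty)^d$ when $\mathcal C=\mathcal H^+$, with the following properties. The numbers $\theta_b=\mathbb E_{w\sim\pi_b}\sum_j w_j$ are distinct. For every bounded random variable $V$, with i.i.d. copies $V_1,\dots,V_d$ independent of $w$, the moments of

$$\sum_{j=1}^d w_jV_j-\theta_b\,\mathbb EV,\qquad w\sim\pi_b,$$

of orders $1,\dots,m-1$ do not depend on $b\in\{0,1\}$.

In the application, $V$ is a linear function of a random unit's treatment path, and the period effects supply the term $-\theta_b\mathbb EV$.

**Theorem 1.** Let $N\ge N_0$ and $T\ge1$. For every design and every estimator,

$$R(\mathcal C)\ \ge\ c\,\min\Big\{B^2,\ \frac{\sigma^2}{T\,N^{1/m}}\Big\}.$$

The bound still holds if $\alpha=0$ and every $h_i$ is required to be linear.

The constant does not depend on $T$. The bound therefore covers long adaptive experiments that first try to learn the network. Lemma 1 and Theorem 1 are proved in Appendix A.

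### 3.2 A Roll-out That Attains the Bound

**Design.** Put $L=5d+1$ and assume $T\ge 2L+2=10d+4$. Let $n=\lfloor N/(2L)\rfloor$ and $r=\lfloor T/(2L+2)\rfloor$. Use the completely randomized roll-out with levels $\ell=0,\dots,L$, in which level $\ell$ treats $\ell n$ units and lasts $2r$ periods. Any remaining periods repeat the last level and are ignored. We call this the *even roll-out* and write $Z^{(\ell)}$ for its assignment at level $\ell$.

Let $\Delta_{i\ell}$ be the mean outcome of unit $i$ over the first half of level $\ell$, minus its mean outcome over the second half of level $\ell-1$. Different steps use disjoint periods, so for $\ell\in[L]$

$$\Delta_{i\ell}=g_\ell+X_{i\ell}+\xi_{i\ell},\qquad X_{i\ell}=h_i(Z^{(\ell)})-h_i(Z^{(\ell-1)}). \tag{2}$$

Here $g\in\mathbb R^L$ is the unknown change in the trend. The $\xi_{i\ell}$ are independent $\mathcal N(0,s^2)$ variables with $s^2=2\sigma^2/r\le C\sigma^2/T$.

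Let $I$ be the set of units that are never treated, so $|I|\ge N/2$. Each neighbor changes status at most once. Hence for $i\in I$ the row $X_i\in\mathbb R^L$ has at most $d$ nonzero entries, and these are positive when $\mathcal C=\mathcal H^+$. Call an array $X=(X_i)_{i\in I}$ with these properties *admissible*.

**Estimating the trend.** With $\Phi$ the standard normal distribution function, define

$$F_{g,X}(a)=\frac1{|I|}\sum_{i\in I}\prod_{\ell=1}^L\Phi\Big(\frac{a_\ell-g_\ell-X_{i\ell}}{s}\Big),\qquad a\in\mathbb R^L .$$

Let $\widehat F$ be the empirical distribution function of $(\Delta_i)_{i\in I}$. Choose $\widehat g$ and an admissible $\widehat X$ that minimize $\|\widehat F-F_{\widehat g,\widehat X}\|_\infty$ to within $1/N$. A measurable choice can be made from a countable dense set. For $x\in\mathbb R^L$, let $\rho(x)$ denote the $(2d+1)$-th largest of $|x_1|,\dots,|x_L|$.

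**Lemma 2.** For all $g,g'\in\mathbb R^L$ and all admissible $X,X'$,

$$\min\{1,\ \rho(g-g')/s\}^m\ \le\ C\,\|F_{g,X}-F_{g',X'}\|_\infty .$$

The idea is that, among any $2d+1$ steps, each unit in $I$ is unaffected in a majority. The multilinear extension of the majority function detects this with a polynomial of degree $2d+1$.

**Estimating the total effect.** Lemma 2 allows $2d$ coordinates of $\widehat g$ to be wrong. Randomization corrects them, because the expected treatment increment is a polynomial in $\ell$.

Let $\bar\Delta_\ell$ be the mean of $\Delta_{i\ell}$ over all $N$ units. Let $\widehat q$ be a polynomial of degree at most $d$ that minimizes

$$\rho\Big(\big(\bar\Delta_\ell-\widehat g_\ell-\widehat q(\ell)\big)_{\ell\in[L]}\Big).$$

Let $\widehat H$ be the polynomial with $\widehat H(0)=0$ and $\widehat H(x)-\widehat H(x-1)=\widehat q(x)$. The estimator is $\widehat H(N/n)$, clipped to $[-B,B]$.

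**Theorem 2.** Let $N\ge N_0$ and $T\ge10d+4$. Under the even roll-out, this estimator satisfies

$$R(\mathcal C)\ \le\ C\Big(\frac{\sigma^2}{T\,N^{1/m}}+\frac{B^2}{N}\Big).$$

Lemma 2 and Theorem 2 are proved in Appendix B. Combining the two theorems gives the rate.

**Corollary 1.** Let $N\ge N_0$, $T\ge10d+4$ and $N^{-1/m}\le TB^2/\sigma^2\le N^{1-1/m}$. Then the infimum of $R(\mathcal C)$ over all designs and estimators lies between two constant multiples of $\sigma^2/(TN^{1/m})$.

If the period effects are known, we may take $\widehat g=g$, and the same proof gives the bound $C\{\sigma^2/(NT)+B^2/N\}$. Theorem 3 below gives that bound when the interference model is known instead. The slow rate comes from knowing neither.

## 4 Model Selection

### 4.1 The Value of a List of Models

A *list* $\mathcal F=\{f^{(1)},\dots,f^{(M)}\}$ is a family of known features. Each $f_i^{(k)}$ vanishes at $\mathbf 0$ and depends only on $z_i$ and at most $d$ other coordinates. Let $\mathcal C(\mathcal F)$ consist of the $h\in\mathcal C$ of the form

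$$h_i(z)=\tau z_i+\eta f_i^{(k)}(z)\quad\text{for all } i,$$

for some $k\in[M]$ and $\tau,\eta\in\mathbb R$. The estimator may use $\mathcal F$. Put

$$r_M=\frac{\sigma^2}{T}\min\Big\{\frac{\log M}{N},\ \frac1{N^{1/m}}\Big\}.$$

**Theorem 3.** Let $N\ge N_0$.

(a) Let $T\ge10d+4$ and $M\ge2$. Under the even roll-out, every list of size $M$ admits an estimator with $R(\mathcal C(\mathcal F))\le C(r_M+B^2/N)$.

(b) Let $T\ge1$ and $M\ge M_0$. For every design there is a list of $M$ weighted-network features on which every estimator has $R(\mathcal C(\mathcal F))\ge c\min\{B^2,r_M\}$. If $M\ge CNT$, one list serves for all nonadaptive designs.

For fixed $B$, $\sigma$ and $T\ge 10d+4$, the two bounds have the same order. The networks in $\mathcal H$ number $\exp(\Theta(N\log N))$, yet a sublist with $\log M\asymp N^{1-1/m}$ can already be as hard as the whole class. The proof is in Appendix C.1.

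### 4.2 Leave-One-Period-Out on Long Lists

For each candidate, LOPO fits the model by least squares on all periods but one and records the squared prediction error on the omitted period. The effect $\gamma_t$ of that period cannot be learned from the others, so we refit it on the omitted period as an intercept. The candidate with the smallest total error is then fitted on all periods. The reported effect is $\widehat\tau+\widehat\eta\,N^{-1}\sum_if_i(\mathbf 1)$.

Split the units into $K$ blocks of sizes $\lfloor N/K\rfloor$ or $\lceil N/K\rceil$, and arrange each block in a cycle. For $k\in\{1,2\}^K$ and $i$ in block $b$, set

$$f_i^{(k)}(z)=z_{i+k_b},$$

with addition around the cycle. This gives a list $\mathcal F_K$ of $M=2^K$ networks, each with all in-degrees and out-degrees equal to one.

**Theorem 4.** Fix $T$ and a sequence of completely randomized roll-outs indexed by $N$. Suppose that their treated fractions converge to limits $q_1\le\dots\le q_T<1$ that take at least three distinct values. Then there is a $K_0$, depending only on the sequence, with the following property. If $h=0$ and $K_0\le K\le N/K_0$, then LOPO applied to $\mathcal F_K$ satisfies

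$$\mathbb P\Big(\big(\widehat{\mathrm{TTE}}-\mathrm{TTE}\big)^2\ge\frac{\sigma^2K}{NT}\Big)\ \ge\ 0.9 .$$

Every candidate is correctly specified here, with $\tau=\eta=0$. Taking $K=\lfloor N/K_0\rfloor$ shows that LOPO is inconsistent.

The theorem covers the even roll-out with $d=1$ and any fixed $T\ge14$. On the same data, the estimator of Theorem 2 has mean squared error $O(N^{-1/3})$. So the worst-case error of LOPO exceeds the optimum by a factor of order at least $K/N^{2/3}$ once $K\gg N^{2/3}$. Holding out a period gives little protection, because all periods take part in choosing the network. The proof is in Appendix C.2.

## 5 Discussion

### 5.1 Practical Considerations

The rate in Corollary 1 is slow even for very sparse networks. To halve its root mean squared error one must multiply $N$ by $2^{4d+2}$, which is $1024$ for two neighbors. Within the range of the corollary, multiplying $T$ by four has the same effect. Outside knowledge of the trend, or a short list containing the true model, is worth more than any change of schedule.

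Our estimator establishes attainability. We do not claim that it can be computed efficiently, and we have not tracked how the constants grow with $d$. It needs $10d+4$ periods, more than many platforms use, whereas the lower bound applies to shorter experiments too. The lower bound uses directed, weighted networks. Further restrictions, such as equal weights on all edges, may permit faster rates.

### 5.2 Future Directions

We have not determined the smallest number of periods for which the exponent $1/m$ is attainable, or the rate when $d$ grows with $N$. Theorem 4 concerns long lists and leaves open whether LOPO attains $r_M$ on short ones.

## Appendix A. Proof of the Lower Bound

### A.1 Proof of Lemma 1

**Case of $\mathcal H^+$.** The map $w\mapsto(\sum_jw_j^k)_{k=1}^d$ has a nonsingular Jacobian at $w^0=(1,\dots,d)$, by the Vandermonde formula. So there is a positive vector $w^1$ with the same power sums of orders $2,\dots,d$ and a different sum. Let $\pi_b$ be the point mass at $w^b$.

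The variable $\sum_jw_j^b(V_j-\mathbb EV)$ has mean zero. For $k\ge2$, its $k$-th cumulant is $\sum_j(w_j^b)^k$ times that of $V$. The first $d$ moments therefore do not depend on $b$.

**Case of $\mathcal H$.** Write $\mu_a=\mathbb EV^a$ and, in multi-index notation,

$$P_{k,V}(w)=\mathbb E\Big(\sum_jw_jV_j+\mu_1\Big)^k=\sum_{|\beta|\le k}\frac{k!}{\beta!\,(k-|\beta|)!}\ \mu_1^{k-|\beta|}\prod_j\mu_{\beta_j}\ w^\beta . \tag{3}$$

Let $\mathcal S$ be the linear span of the $P_{k,V}$ over all bounded $V$ and all odd $k\le2d-1$. It is a finite-dimensional space of polynomials.

*We claim that no nonzero $G\in\mathcal S$ is nonnegative on $\mathbb R^d$.* Suppose that $G$ is such a polynomial. Among its monomials of top degree, let $w^\beta$ be the lexicographically largest.

Every $\beta_j$ is even. Indeed, the top-degree part of $G$ is nonnegative, and $w^\beta$ dominates it along suitable sequences with $|w_1|\gg\dots\gg|w_d|\gg1$. An odd exponent would let us flip the sign of the dominant term. Thus $|\beta|=2e$ with $e\le d-1$, and $\beta$ has at least $d-e$ zero entries.

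Write $G$ as a finite sum $\sum\lambda_{k,V}P_{k,V}$, and define

$$p(x)=\sum_{(k,V):\ k\ge2e}\lambda_{k,V}\ \frac{k!}{\beta!\,(k-2e)!}\ \mu_1^{k-2e}\prod_j\mu_{\beta_j}\ x^{k-2e},$$

where the moments in each term are those of its own $V$. The polynomial $p$ is odd and has degree at most $2(d-e)-1$.

For $0\le v\le d-e$, replace $v$ of the zero entries of $\beta$ by ones. By (3), the coefficient of the resulting monomial in $G$ is the derivative $p^{(v)}(1)$. For $v\ge1$ this monomial has degree above $\deg G$, so $p^{(v)}(1)=0$.

Thus $p'$ has a zero of order at least $d-e$ at $1$. Since $p'$ is even, it has such a zero at $-1$ too. Its degree is at most $2(d-e)-2$, so $p'=0$. Since $p$ is odd, $p=0$. But $p(1)$ is the nonzero coefficient of $w^\beta$. This contradiction proves the claim.

Now take a basis $G_1,\dots,G_u$ of $\mathcal S$. The origin lies in the convex hull of $\{(G_1(w),\dots,G_u(w)):w\in\mathbb R^d\}$. Otherwise a separating hyperplane would give a nonzero nonnegative element of $\mathcal S$. Hence some finitely supported distribution $\pi_0$ integrates every element of $\mathcal S$ to zero.

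Taking $k=1$ and $V=1$ gives $\theta_0=-1$. Let $\pi_1$ be the law of $-w$ for $w\sim\pi_0$, so that $\theta_1=1$. The variable in the lemma for $b=1$ is distributed as the negative of the one for $b=0$. Their even moments agree, and their odd moments up to order $2d-1$ vanish. So all moments up to order $2d$ agree. ∎

### A.2 Proof of Theorem 1

Rescale so that $\sigma=1$, and set $\alpha=0$. Let $A$ bound $\sum_j|w_j|$ on the supports of $\pi_0$ and $\pi_1$. Let $\delta>0$ satisfy

$$\delta^2\le c_1\min\{B^2,\ T^{-1}N^{-1/m}\}, \tag{4}$$

where $c_1\le1$ is a small constant depending on $d$. We show that the risk is at least $c\delta^2$. Equality in (4) then gives the theorem.

**Step 1: the priors.** Under prior $b$, draw $\omega_i=(w_i,J_{i1},\dots,J_{id})$ independently for each unit. Here $w_i\sim\pi_b$, and the $J_{ij}$ are independent and uniform on $[N]$. Set

$$h_i(z)=\delta\sum_{j=1}^dw_{ij}z_{J_{ij}}.$$

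A term with $J_{ij}=i$ is a direct effect. The first two conditions of Definition 1 hold if $c_1\le A^{-2}$. In the case of $\mathcal H^+$, each $h_i$ is nondecreasing.

Let $E_b$ be the event that $h\in\mathcal C$ and $|\mathrm{TTE}-\delta\theta_b|\le\delta|\theta_0-\theta_1|/4$. The variance of $\mathrm{TTE}$ is at most $\delta^2A^2/N$. Also $o_j\le1+\nu_j$, where $\nu_j\sim\mathrm{Bin}(Nd,1/N)$ counts the draws equal to $j$.

The sum $\sum_j(1+\nu_j)^2$ has mean at most $N\{(d+1)^2+d\}$. Its variance is at most $CN$ by the Efron–Stein inequality, because resampling one of the $Nd$ draws changes it by an amount with bounded second moment. Chebyshev's inequality now gives $\mathbb P(E_b^c)\le C/N\le1/20$ for $N\ge N_0$.

**Step 2: the period effects.** Draw $\gamma_1,\dots,\gamma_T$ independently from $\mathcal N(0,\Gamma^2)$. Compare the resulting experiment with a *shifted experiment*, in which the period effect applied at time $t$ is $\gamma_t-\delta\theta_b\bar Z^t$.

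Fix $\omega$, the seed and the noise. In both experiments the data are the same function of the applied period effects, and $Z^t$ is determined by those applied before $t$. By the chain rule, the Kullback–Leibler divergence between the two laws of the applied effects is at most $T\delta^2A^2/(2\Gamma^2)$. Choose $\Gamma$ so large that the total variation distance is at most $1/20$ for every $\omega$.

In the shifted experiment, reveal $\gamma$ and condition on it and on the seed. The data become

$$y_{it}=Y_i^t-\gamma_t=\delta x_{it}+\epsilon_{i,t},\qquad x_{it}=\sum_jw_{ij}Z^t_{J_{ij}}-\theta_b\bar Z^t,\qquad|x_{it}|\le2A .$$

Each $Z^t$ is now a fixed function of the earlier $y$'s. Let $P_\varnothing$ be the law under which all the $y_{it}$ are independent standard normal. Given $\omega$, the density of the data with respect to $P_\varnothing$ is $\prod_i\Lambda_i$, where

$$\Lambda_i=\exp\Big(\delta\sum_tx_{it}y_{it}-\frac{\delta^2}2\sum_tx_{it}^2\Big).$$

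Let $L_i^b$ be the average of $\Lambda_i$ over $\omega_i$ under prior $b$, with $y$ held fixed. The mixture law $Q_b$ has density $\prod_iL_i^b$.

**Step 3: reduction to one unit.** Let $P^{(i)}$ have density $\prod_{k\ne i}L_k^0$. This is the experiment in which unit $i$ carries no signal and the other units follow prior $0$. Under $P^{(i)}$, the variable $y_{it}$ is standard normal given the past, and $L_i^0$ and $L_i^1$ both have mean one. Using $\log x\le x-1$,

$$\mathrm{KL}(Q_0\|Q_1)=\sum_i\mathbb E_{Q_0}\log\frac{L_i^0}{L_i^1}\ \le\ \sum_i\mathbb E_{P^{(i)}}\frac{(L_i^0-L_i^1)^2}{L_i^1}. \tag{5}$$

**Step 4: matching moments.** Put

$$u=\delta\sqrt T\le1,\qquad S=T^{-1/2}\sum_tx_{it}y_{it},\qquad v=T^{-1}\sum_tx_{it}^2\le4A^2 .$$

Then $\Lambda_i=\exp(uS-u^2v/2)$. With $y$ held fixed, expand this in $u$. The coefficient of $u^k$ is a polynomial of degree at most $k$ in the vector $x_i=(x_{it})_t$.

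Fixing $y$ also fixes the assignments. So $x_i=\sum_jw_{ij}\mathbf V_j-\theta_b\mathbb E\mathbf V$, where $\mathbf V$ and its independent copies $\mathbf V_j$ are treatment paths of uniformly random units. Apply Lemma 1 to every linear function of $\mathbf V$. By polarization, all moments of $x_i$ of order below $m$ agree under the two priors. Hence $L_i^0$ and $L_i^1$ have the same Taylor polynomial of degree $m-1$.

On $[0,1]$, the $m$-th derivative of $\Lambda_i$ in $u$ is at most $C(1+|S|)^me^{|S|}$ in absolute value. Therefore

$$|L_i^0-L_i^1|\le Cu^m\sum_{b=0}^1\mathbb E_{\omega_i\sim b}\big[(1+|S|)^me^{|S|}\big].$$

For fixed $\omega_i$, the $x_{it}$ are predictable and bounded. So $\mathbb E_{P^{(i)}}e^{\lambda S}\le e^{2A^2\lambda^2}$ for all real $\lambda$. Minkowski's inequality gives $\|L_i^0-L_i^1\|_{L^4(P^{(i)})}\le Cu^m$. Jensen's inequality gives

$$\mathbb E_{P^{(i)}}(L_i^1)^{-2}\le\mathbb E_{\omega_i\sim1}\,\mathbb E_{P^{(i)}}e^{2|S|+4A^2}\le C .$$

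By Cauchy–Schwarz, (5) is at most $CNu^{2m}\le Cc_1^m$. This is uniform in $\gamma$ and the seed. For small $c_1$, Pinsker's inequality gives $\mathrm{TV}(Q_0,Q_1)\le1/20$.

**Step 5: conclusion.** Condition prior $b$ on $E_b$. The two laws of the data in the original experiment are then within $5/20$ in total variation. Two of the five errors come from Step 2, two from the conditioning, and one from Step 4.

The two priors are supported on linear members of $\mathcal C$, and their total effects differ by at least $\delta|\theta_0-\theta_1|/2$. Le Cam's testing argument bounds the average of the two Bayes risks below by

$$\frac12\Big(\frac{\delta|\theta_0-\theta_1|}4\Big)^2(1-\mathrm{TV})\ \ge\ c\delta^2. \tag{6}$$

The worst-case risk is at least this average. ∎

## Appendix B. Proof of the Upper Bound

### B.1 Proof of Lemma 2

Write $\rho=\rho(g-g')$ and assume $\rho>0$. Choose a set $S$ of $2d+1$ coordinates on which $|g_\ell-g'_\ell|\ge\rho$. Let $P$ and $P'$ be the Gaussian mixtures with distribution functions $F_{g,X}$ and $F_{g',X'}$, and let $\zeta=\|F_{g,X}-F_{g',X'}\|_\infty$.

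Since $\operatorname{sign}(y_\ell-a_\ell)=1-2\cdot\mathbf 1\{y_\ell\le a_\ell\}$ almost everywhere, for every $S'\subseteq S$ and every $a$ we have

$$\Big|\int\prod_{\ell\in S'}\operatorname{sign}(y_\ell-a_\ell)\,d(P-P')\Big|\le3^{|S'|}\zeta . \tag{7}$$

**Case of $\mathcal H$.** For $\ell\in S$, put $a_\ell=(g_\ell+g_\ell')/2$ and

$$\kappa_\ell=2\Phi\Big(\frac{|g_\ell-g'_\ell|}{2s}\Big)-1,\qquad U_\ell(y)=\frac{\operatorname{sign}(g_\ell-g'_\ell)\,\operatorname{sign}(y_\ell-a_\ell)}{\kappa_\ell}.$$

Then $c\min\{1,\rho/s\}\le\kappa_\ell\le1$. The mean of $U_\ell$ is $1$ if $y_\ell\sim\mathcal N(g_\ell,s^2)$, and it is $-1$ if $y_\ell\sim\mathcal N(g'_\ell,s^2)$.

Let $\Psi$ be the multilinear polynomial on $\mathbb R^S$ that agrees with the majority function on $\{-1,1\}^S$. Suppose that $d+1$ of its arguments equal $1$. Then $\Psi=1$ whatever real values the other arguments take, since a multilinear polynomial that is constant on a cube is constant. The same holds with $-1$ in place of $1$.

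Each component of the mixture $P$ has independent coordinates, so $\mathbb E\Psi(U)=\Psi(\mathbb EU)$ under that component. At least $d+1$ coordinates in $S$ have $X_{i\ell}=0$, so this value is $1$. Thus $\int\Psi(U)\,dP=1$, and in the same way $\int\Psi(U)\,dP'=-1$. Expanding $\Psi$ into monomials and using (7) gives

$$2\le C\zeta\,\min\{1,\rho/s\}^{-(2d+1)}.$$

**Case of $\mathcal H^+$.** The difference $g'_\ell-g_\ell$ has the same sign on some $S'\subseteq S$ of size $d+1$. By symmetry, assume that it is positive. Consider $\prod_{\ell\in S'}\operatorname{sign}(y_\ell-g_\ell)$.

Under each component of $P$, one factor has mean zero, so the product has mean zero. Under each component of $P'$, every factor has mean at least $2\Phi(\rho/s)-1$, because $X'\ge0$. By (7), $(2\Phi(\rho/s)-1)^{d+1}\le3^{d+1}\zeta$. ∎

### B.2 Proof of Theorem 2

**The trend.** Condition on the assignments. The vectors $(\Delta_i)_{i\in I}$ are independent, and $\mathbb E\widehat F=F_{g,X}$.

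For $|I|$ independent observations and a class of sets of VC dimension $L$, the expected largest deviation of the empirical measure from its mean is at most a universal constant times $\sqrt{L/|I|}$. See Vershynin (2018, Section 8.3); the symmetrization and chaining proof does not require identical distributions. Lower orthants in $\mathbb R^L$ form such a class.

Put $\zeta=2\|\widehat F-F_{g,X}\|_\infty+1/N$. The bounded differences inequality gives $\mathbb E\zeta^2\le C/N$. It also shows that, for $N\ge N_0$, the event $\Omega=\{C\zeta<1\}$ has probability at least $1-e^{-cN}$, where $C$ is the constant of Lemma 2.

By construction, $\|F_{\widehat g,\widehat X}-F_{g,X}\|_\infty\le\zeta$. Write $\rho=\rho(\widehat g-g)$. On $\Omega$, Lemma 2 gives $\rho\le s(C\zeta)^{1/m}$. By Jensen's inequality,

$$\mathbb E[\rho^2\mathbf 1_\Omega]\le Cs^2N^{-1/m}. \tag{8}$$

**The mean increments.** The function $\bar h=N^{-1}\sum_ih_i$ is a multilinear polynomial in $z$ of degree at most $d+1$. When $k$ uniformly chosen units are treated, a monomial of degree $v$ has mean $\binom kv/\binom Nv$.

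Hence there is a polynomial $H$ of degree at most $d+1$ with

$$\mathbb E\bar h(Z^{(\ell)})=H(\ell),\qquad H(0)=0,\qquad H(N/n)=\mathrm{TTE}.$$

Let $q(x)=H(x)-H(x-1)$, which has degree at most $d$.

We use the spectral gap for random transpositions (Diaconis and Shahshahani, 1981). For a function $G$ of a uniform permutation of $[N]$, it states that

$$\operatorname{Var}G\le\frac1{2N}\sum_{j<k}\mathbb E(G^{jk}-G)^2,$$

where $G^{jk}$ is the value after exchanging $j$ and $k$. Such an exchange alters $\bar h(Z^{(\ell)})$ by at most $2B(o_j+o_k)/N$. Therefore

$$\operatorname{Var}\bar h(Z^{(\ell)})\le4B^2N^{-2}\sum_jo_j^2\le CB^2/N .$$

By (2), the quantity $e=\max_\ell|\bar\Delta_\ell-g_\ell-q(\ell)|$ satisfies

$$\mathbb Ee^2\le C(B^2+s^2)/N. \tag{9}$$

**The robust fit.** All but at most $2d$ of the residuals $\bar\Delta_\ell-\widehat g_\ell-q(\ell)$ are at most $\rho+e$ in absolute value. By its definition, $\widehat q$ has the same property. So $|\widehat q-q|\le2(\rho+e)$ at no fewer than $L-4d=d+1$ points of $[L]$.

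Lagrange interpolation bounds the coefficients of $\widehat q-q$ by $C(\rho+e)$. Since $N/n\le4L$, it follows that

$$|\widehat H(N/n)-\mathrm{TTE}|\le C(\rho+e). \tag{10}$$

Clipping does not increase the error, and it bounds the error by $2B$ off $\Omega$. Combining (8), (9) and (10) with $s^2\le C\sigma^2/T$ proves the theorem. ∎

## Appendix C. Proofs of the Model Selection Results

### C.1 Proof of Theorem 3

**Part (a).** If $(\log M)/N\ge N^{-1/m}$, apply Theorem 2. Otherwise change only the estimator of $g$, as follows. For each $k$, regress $(\Delta_{i\ell})_{i\in I,\ell\in[L]}$ on $L$ step indicators and the increments of $f^{(k)}$. Keep the fit with the smallest residual sum of squares.

Its fitted values have the form $\widehat\mu_i=\widehat g+\widehat X_i$, where each $\widehat X_i$ has at most $d$ nonzero entries. The true means are $\mu_i=g+X_i$. Among any $2d+1$ coordinates, each unit has one at which both $X_i$ and $\widehat X_i$ vanish. Hence

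$$|I|\,\rho(\widehat g-g)^2\le\|\widehat\mu-\mu\|^2 .$$

Let $\Pi_k$ project onto the span of the true model and model $k$, a space of dimension at most $L+2$. The least squares inequality $\|\widehat\mu-\mu\|^2\le2\langle\xi,\widehat\mu-\mu\rangle$ gives $\|\widehat\mu-\mu\|\le2\max_k\|\Pi_k\xi\|$. Since $\mathbb E\exp(\|\Pi_k\xi\|^2/4s^2)\le2^{(L+2)/2}$, Jensen's inequality yields

$$\mathbb E\,\rho(\widehat g-g)^2\le Cs^2(\log M)/N .$$

Now apply (9) and (10), which hold for any $\widehat g$.

**Part (b).** We subsample the priors of Appendix A.2, by a second-moment form of Wyner's (1975) soft-covering argument. Take $\sigma=1$ and $\delta^2=c_1\min\{B^2,r_M\}$, which satisfies (4).

Write $\Lambda(\omega)=\prod_i\Lambda_i$. Its square is the density corresponding to the signal $2\delta x$, multiplied by $\exp(\delta^2\sum_{i,t}x_{it}^2)$. Therefore, for small $c_1$,

$$\mathbb E_{P_\varnothing}\Lambda(\omega)^2\le\exp(4A^2NT\delta^2)\le M^{1/2}.$$

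For each $b$, draw $M'=\lfloor M/2\rfloor$ independent values of $\omega$ from prior $b$ conditioned on $E_b$. In the shifted experiment, compare the uniform mixture over these draws with the mixture over the conditioned prior. By Cauchy–Schwarz, the expected total variation distance is at most

$$\tfrac12\big(M^{1/2}/M'\big)^{1/2}\le1/16\qquad(M\ge M_0).$$

This bound includes the average over $\gamma$ and the seed. Fix draws for which the distance is at most $1/8$ for each $b$. Let $\mathcal F$ consist of the corresponding features $f_i(z)=\sum_jw_{ij}z_{J_{ij}}$, with one repeated if $M$ is odd.

The uniform priors on the two halves of the list, with $\tau=0$ and $\eta=\delta$, are supported on $\mathcal C(\mathcal F)$. Their laws in the original experiment are within $5/20+2/8=1/2$ in total variation. So (6) applies.

For the last assertion, fix a deterministic assignment array. The distance between the subsampled and full mixtures does not depend on $\gamma$, and it changes by at most $1/M'$ when one draw is replaced. By the bounded differences inequality, it exceeds $1/8$ with probability at most $e^{-M'/128}$. When $M\ge CNT$, a union bound gives one list that works for both values of $b$ and all $2^{NT}$ arrays. Averaging over arrays covers every nonadaptive design. ∎

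### C.2 Proof of Theorem 4

It suffices to show that the probability tends to one along every sequence with $K\to\infty$ and $n:=N/K\to\infty$. If no $K_0$ existed, we could choose such a sequence along which the probability stayed below $0.9$. The procedure is invariant to $\alpha$ and $\gamma$ and equivariant under scaling, so assume $Y=\epsilon$ and $\sigma=1$.

**Cross-validation dominates the training error.** A tilde denotes an $N\times T$ array centered in both rows and columns. For a candidate $f$ and $\vartheta=(\tau,\eta)$, let

$$\ell_t(\vartheta)=\|\tilde Y^t-\tau\tilde Z^t-\eta\tilde f^t\|^2,\qquad\ell=\sum_t\ell_t,\qquad\chi=\frac T{T-1}.$$

After the unit and period effects are profiled out, the training loss without period $t$ is $\ell-\chi\ell_t$. The prediction error on period $t$ is $\chi^2\ell_t$. Let $\widehat\vartheta_{-t}$ minimize $\ell-\chi\ell_t$, and let $\widehat\vartheta$ minimize $\ell$. Then LOPO minimizes $\mathrm{CV}=\sum_t\ell_t(\widehat\vartheta_{-t})$ over the list.

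Adding the two optimality inequalities gives $\ell_t(\widehat\vartheta_{-t})\ge\ell_t(\widehat\vartheta)$. Hence, for every candidate,

$$\mathrm{CV}\ge\ell(\widehat\vartheta). \tag{11}$$

**The Gram matrices.** Let $W=\tilde Z$, $a_t=\sum_iW_{it}^2$ and $a=\sum_ta_t$. These numbers are deterministic, each $a_t/N$ converges, and $a\le NT/4$.

The quantity $a-\chi a_t$ is the doubly centered sum of squares of $Z$ with period $t$ removed. It is of order $N$. Indeed, a positive fraction of the units is never treated, and a positive fraction changes status between two of the remaining periods.

The rows of $W$ are a random permutation of fixed bounded vectors that sum to zero. For a block $b$ and $j,j'\in\{0,1,2\}$,

$$\sum_{i\in b}W_{i+j,t}W_{i+j',t}=\mathbf 1\{j=j'\}\,\frac{na_t}N+O_{L^2}(\sqrt n). \tag{12}$$

This holds because each summand has the indicated mean up to $O(1/N)$, and summands involving disjoint units have covariance $O(1/N)$.

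Each candidate permutes the rows of $W$. So its Gram matrix $G_t$ in period $t$ has both diagonal entries equal to $a_t$. Summing (12) over blocks bounds the off-diagonal entry by $O_P(K\sqrt n)=o_P(N)$. Thus

$$G_t=a_tI_2+o_P(N)\quad\text{uniformly over the list.} \tag{13}$$

**A candidate with small cross-validation error.** On block $b$, let the arrays $u_b$ and $v_b$ have rows $(W_{i+1}+W_{i+2})/2$ and $W_{i+1}-W_{i+2}$. Let $k^\circ_b=1$ if $\langle v_b,\epsilon\rangle\ge0$, and let $k_b^\circ=2$ otherwise.

Let $\epsilon'$ be the noise centered over time within each unit. The period-$t$ score $\langle\tilde f^t,\tilde Y^t\rangle$ of candidate $k^\circ$ equals

$$\sum_b\Big\{\langle u_b^t,\epsilon'^{\,t}\rangle+\tfrac12\operatorname{sign}\big(\langle v_b,\epsilon\rangle\big)\,\langle v_b^t,\epsilon'^{\,t}\rangle\Big\}.$$

Given $Z$, the summands are independent and have second moments $O(n)$. The rows of $v_b$ sum to zero over time, so the covariance of $\langle v_b^t,\epsilon'^{\,t}\rangle$ and $\langle v_b,\epsilon\rangle$ is $\|v_b^t\|^2$. By Gaussian regression, the $b$-th summand has conditional mean

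$$\frac{\|v_b^t\|^2}{\sqrt{2\pi}\,\|v_b\|},$$

read as zero when $v_b=0$.

These means are bounded by a constant times $\sqrt n$. By (12), $\|v_b^t\|^2=2na_t/N+O_{L^2}(\sqrt n)$. Bounded convergence, which is uniform over blocks, then shows that the score is

$$a_t\lambda+o_P(N\lambda),\qquad\text{where }\lambda=\sqrt{\frac K{\pi a}} .$$

The fluctuation about the conditional mean is $O_P(\sqrt N)$, which is $o_P(N\lambda)$ because $K\to\infty$. The scores $\langle\tilde Z^t,\tilde Y^t\rangle$ of the direct effect are also $O_P(\sqrt N)$.

By (13) and the normal equations, candidate $k^\circ$ has $\widehat\vartheta_{-t}=(0,\lambda)+o_P(\lambda)$ for every $t$. Substituting into $\ell_t$ gives

$$\mathrm{CV}(k^\circ)=\|\tilde Y\|^2-a\lambda^2(1+o_P(1)). \tag{14}$$

**The selected candidate.** Its cross-validation error is at most (14). By (11), its explained sum of squares $\widehat\vartheta^\top(\sum_tG_t)\widehat\vartheta$ is at least $a\lambda^2(1-o_P(1))$. By (13), $\|\widehat\vartheta\|\ge\lambda(1-o_P(1))$.

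The first normal equation reads $a\widehat\tau+o_P(N)\,\widehat\eta=O_P(\sqrt N)$. It gives $|\widehat\tau|\le o_P(1)|\widehat\eta|+o_P(\lambda)$. Every candidate has $f_i(\mathbf 1)=1$, so

$$|\widehat{\mathrm{TTE}}|=|\widehat\tau+\widehat\eta|\ge\lambda(1-o_P(1)).$$

Finally, $\mathrm{TTE}=0$ and $\lambda^2\ge(4/\pi)K/(NT)$. Since $4/\pi>1$, the probability in the theorem tends to one. ∎
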